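# Optimal Universal Quantum Speedups for Branch-and-Bound Algorithms That Change Their Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-Bound solvers can revise their search strategy during a run. Chakrabarti, Minssen, Yalovetzky and Pistoia gave a *universal* quantum speedup for solvers that keep one heuristic throughout: on every instance, $Q$ classical steps become about $\sqrt Q$ quantum queries. We ask how much of this speedup survives a change of heuristic, and we determine the answer up to factors polynomial in the depth and in the number of phases and counters.

A single change at a prescribed node count raises the optimal exponent from $1/2$ to exactly $3/4$, even when best-bound search is followed by deepest-first search. With $k$ such phases the exponent is $1-2^{-k}$. In general, if the $i$-th change depends on $r_i$ node counts, the exponent is $1-1/(2\prod_i(1+r_i))$. We also find the optimal complexity when the counts are randomly perturbed. Large perturbations restore the quadratic speedup. Our main tool estimates the size $T$ of a tree to relative error $\xi$ with about $\sqrt{T/\xi}$ queries, improving the dependence on $\xi$ in the algorithm of Ambainis and Kokainis.

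## 1 Introduction

Branch-and-Bound solves a Mixed Integer Program by exploring a tree of relaxations. A heuristic decides which node to explore next, and a good heuristic may finish after seeing a tiny part of the tree. A quantum algorithm should therefore be compared with the number $Q$ of nodes that the classical solver actually explores. Chakrabarti, Minssen, Yalovetzky and Pistoia [1] call a speedup *universal* if it holds in this sense on every instance. They give a near-quadratic universal speedup for any one *Branch-Local* heuristic, meaning one that scores a node using only its path from the root.

A solver need not keep one heuristic. Adapting the strategy to the phase of the run improves performance [5], and Gurobi has a parameter, `ImproveStartNodes`, that changes the strategy at a given node count [6]. This raises the question that we study.

> If each of several heuristics admits a universal quadratic speedup, what speedup is possible for a solver that uses them one after another?

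Consider one change, made after $q\le Q$ steps. The second heuristic may enter a subtree that became available at exactly step $q$, so an error of one step can send a simulation to the wrong place. We show that the change can be located to within $\Delta$ steps using about $Q/\sqrt\Delta$ queries. Searching over the remaining $\Delta$ possibilities, and through the second phase for each, costs about $\sqrt{\Delta Q}$. The two terms balance at $Q^{3/4}$. We prove that no quantum algorithm does better, and we extend both bounds to any sequence of changes.

### 1.1 Classical Phased Search

#### 1.1.1 Trees and Heuristics

A tree $\mathcal T$ is a prefix-closed set of binary strings of length at most $d$. Each node has a record, which lists its children, its cost, whether it is marked, and any data used by heuristics. A *query* at a string $v$ returns the records of all prefixes of $v$ in $\mathcal T$. A query can be simulated by $O(d)$ calls to the oracles $\mathbf{branch}$ and $\mathbf{cost}$ of [1], and it can simulate any one such call.

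A function or set is *local* if its value or membership at $v$ is determined by $v$, the query at $v$, and data already stored. A *heuristic* is a local priority function. This includes all Branch-Local heuristics.

A solver maintains a prefix-closed set $E$ of *explored* nodes, initially empty. A node is *active* if it is unexplored and all its proper ancestors are explored. A *step* with heuristic $h$ explores the active node of least priority, breaking ties lexicographically. *Best-bound* search uses $h=\mathbf{cost}$. *Deepest-first* search prefers deeper nodes and, at equal depth, cheaper ones.

We consider the two tasks of [1].

- **Tree search.** The solver succeeds when it explores a marked node.
- **Branch-and-Bound with gap $\epsilon$.** Costs do not decrease from parent to child. The *incumbent* is the cheapest explored or active leaf. The solver succeeds when no active node is cheaper than the incumbent by more than $\epsilon$. The incumbent is then an $\epsilon$-optimal leaf.

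#### 1.1.2 Phases and Counters

**Definition 1 (Phased Solver).** A phased solver with *resolution* $W\ge1$ runs in $k$ phases and uses a heuristic $h_i$ in phase $i$. Below, each $\omega$ is a fresh uniform sample from $\{0,\dots,W-1\}$. Every phase $i<k$ has one of two types.

1. A *timed* phase lasts $q_i+\omega$ steps, where $q_i\ge1$.
2. An *event* phase ends with its first step that explores a node satisfying a given local predicate.

At the end of phase $i<k$ the solver reads $c_i\ge0$ *counters*. Each reading is $\omega$ plus the number of explored nodes that satisfy a given local predicate.

The number $k$, the types and the numbers $c_i$ are fixed in advance and form the *shape* of the solver. All heuristics, predicates and lengths $q_i$ may depend arbitrarily on earlier readings and on the queries at the last nodes of earlier phases.

For $W=1$ the solver is deterministic. Counters model learning from the search so far. For example, a solver might count how often branching on each variable led to an infeasible node.

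Let $r_i$ be the number of counts on which the $i$-th change depends: $r_i=c_i+1$ for a timed phase and $r_i=c_i$ for an event phase. Define

$$
\Pi=\prod_{i<k}(1+r_i),\qquad L=k+\sum_{i<k}r_i,\qquad B=\sqrt Q\,\Big(\frac QW\Big)^{\frac12-\frac1{2\Pi}}.
$$

The notation $O^*$ hides a fixed polynomial in $d$, $L$, and the logarithms of the size parameters and of the inverse failure probability.

### 1.2 Discussion of Existing Results

Montanaro gave near-quadratic speedups for backtracking [2] and Branch-and-Bound [3], measured against the size of the whole tree or of a cost truncation of it. Ambainis and Kokainis [4] obtained the universal bound $\tilde O(\sqrt Q\,d^{3/2})$ for depth-first search. The closest work to ours is [1], which states the bound $\tilde O(\sqrt Q\,d\log(c_{\max}h_{\max}))$ for one Branch-Local heuristic, where $c_{\max}$ and $h_{\max}$ bound the costs and priorities. More recent work applies the depth-first bound to integer programming [7] and accelerates static AND/OR search [8].

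These results do not cover a timed change, after which the preferred node depends on how many nodes were explored elsewhere. For such solvers we know of no earlier bound in terms of $Q$ below the trivial $O(Q)$, and no earlier lower bound above $\sqrt Q$ in the exponent. Our proofs do not use the theorems of [1].

We do use several known ideas.

- Counting begins with the heavy-subtree decomposition of [4].
- Comparing nodes by the worst priority on their paths is the high-water-mark principle for greedy best-first search [13].
- Random pivots are standard in heap selection [14, 15] and quantum minimum finding [16].
- The lower bound uses the standard adversary relation for threshold functions [11]. Its use of hard bits as an address is reminiscent of cheat sheets [12].

### 1.3 Contributions of This Work

**Phased solvers.** Our main results are matching upper and lower bounds for every shape and resolution.

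**Theorem 1 (Universal Speedup for Phased Solvers).** *For every phased solver $\mathcal A$ there is a quantum algorithm, which is not given $Q$, with the following property. Suppose that on a tree of depth at most $d$, $\mathcal A$ succeeds within $Q\ge W$ steps with probability at least $1/2$. Then with probability at least $1-\delta$ the quantum algorithm returns a marked node, or respectively an $\epsilon$-optimal leaf, after $O^*(B)$ queries.*

**Theorem 2 (Optimality).** *For either task, every shape, every sufficiently large $Q$ and every $1\le W\le Q$, there are a solver of that shape and resolution and a family of trees of depth $O(k\log Q+L)$ such that:*

1. *the solver always succeeds within $Q$ steps on these trees;*
2. *every bounded-error quantum algorithm needs $\Omega(B/L)$ queries on some tree of the family.*

For deterministic solvers $B=Q^{1-1/(2\Pi)}$, which gives the following exponents.

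| Solver | Optimal exponent of $Q$ |
|---|---|
| Event phases only, no counters | $1/2$ |
| One timed change, no counters | $3/4$ |
| $k-1$ timed changes, no counters | $1-2^{-k}$ |
| One event change that reads $r$ counters | $1-1/(2r+2)$ |

Thus each timed change halves the gap between the classical and quantum exponents. On the other hand, $B\le Q/\sqrt W$ for every shape. A solver that tolerates perturbations of size $W=\Omega(Q)$ therefore keeps a quadratic speedup, up to polynomial factors in $d$ and $L$.

**Simple heuristics.** The loss occurs without counters or adaptive choices.

**Theorem 3 (Switching Heuristics).** *Let $W=1$ and consider $k-1$ timed changes with no counters. The lower bound $\Omega(Q^{1-2^{-k}}/k)$ holds for a solver that alternates between two fixed heuristics. For $k=2$ and Branch-and-Bound with $\epsilon>0$, it holds for best-bound search followed by deepest-first search.*

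Taking $k=\lceil\log_2\log_2Q\rceil$ gives the lower bound $\Omega(Q/\log\log Q)$, so that few changes already remove any polynomial speedup.

The order of the heuristics matters. Call a heuristic *monotone* if it never decreases from parent to child.

**Proposition 4 (Monotone Final Phases).** *Suppose all phases after phase $k'\ge1$ use monotone heuristics that are fixed in advance. Then Theorem 1 holds with $\Pi$ replaced by $\prod_{i<k'}(1+r_i)$.*

So deepest-first followed by best-bound has exponent $1/2$, while the opposite order has exponent $3/4$.

**Tree size estimation.** A *local subtree* is a local set of nodes that is connected in $\mathcal T$ and has a known top node.

**Theorem 5 (Counting in a Tree).** *Let $S$ be a local subtree with $|S|\le m$, let $Y\subseteq S$ be local, and let $0<\Delta\le m$. Then $|Y|$ can be estimated to additive error $\Delta$ with $O^*(m/\sqrt\Delta)$ queries.*

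After a constant-factor estimate of $T=|S|$, this gives relative error $\xi$ with $O^*(\sqrt{T/\xi})$ queries. The bound in [4] is $\tilde O(\sqrt{Td}/\xi^{3/2})$, so we improve the dependence on $\xi$ at the price of a higher power of $d$. With the bound of [4], our method would give exponent $7/8$ instead of $3/4$ for one timed change.

## 2 Proofs of Results

Section 2.1 lists the quantum subroutines we use. Section 2.2 describes explored sets and states a selection theorem. Assuming that theorem and Theorem 5, we prove the upper bounds in Sections 2.3 and 2.4. Section 2.5 proves the lower bounds, and Section 2.6 supplies the two deferred proofs.

### 2.1 Quantum Preliminaries

Each algorithmic primitive below fails with probability at most $\eta$.

**Primitive 1 (Tree Search [2]).** Given a local subtree with at most $m$ nodes and a predicate computable with $O(1)$ queries, $O^*(\sqrt m)$ queries suffice to find a node satisfying the predicate or to report that there is none.

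**Primitive 2 (Size Test [4, Theorem 2]).** Given a local subtree $S$ of any size and an integer $m\ge 1$, $O^*(\sqrt m)$ queries suffice to answer "small" if $|S|\le m$ and "large" if $|S|\ge2m$. Either answer is allowed in between.

**Primitive 3 (Amplification and Estimation [9]).** If a procedure has a verifiable success event of probability at least $a$, then $O(a^{-1/2}\log(1/\eta))$ uses of it and its inverse produce a success. Its acceptance probability can be estimated to within $1/M$ with $O(M\log(1/\eta))$ uses.

**Primitive 4 (Adversary Bound [10]).** Let $\Gamma\neq0$ be a nonnegative matrix whose rows and columns are indexed by disjoint sets of bit strings. Let $\Gamma^{[j]}$ keep only the entries whose row and column differ in bit $j$. Distinguishing the two sets with bounded error requires $\Omega(\|\Gamma\|/\max_j\|\Gamma^{[j]}\|)$ quantum queries.

We stop every subroutine when it reaches its stated query bound, even if its promise is violated. After deferring measurements and purifying random choices, any subroutine can therefore be used inside Primitive 3.

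### 2.2 Explored Sets and Selection

Fix a local explored set $E$ and a heuristic $h$. Write $u\prec v$ if the search continued from $E$ with $h$ explores $u$ before $v$. This is a total order on $\mathcal T\setminus E$ in which ancestors come first. Put

$$
E[u]=E\cup\{v\notin E:v\preceq u\},\qquad E[-\infty]=E,\qquad E[+\infty]=\mathcal T .
$$

**Lemma 6 (Local Comparisons).** *The queries at $u$ and $v$ determine whether $u\prec v$. Hence $E[u]$ is local once the query at $u$ is stored.*

*Proof.* We count a node among its own ancestors. The claim is clear if one of $u,v$ is an ancestor of the other. Otherwise let $P_u$ be the set of ancestors of $u$ that are neither in $E$ nor ancestors of $v$, and define $P_v$ symmetrically. These sets are disjoint and nonempty, and the two queries determine them and their priorities.

Let $w$ be the node of $P_u\cup P_v$ with the greatest priority after tie-breaking, and suppose $w\in P_v$. When $w$ is explored, all common ancestors of $u$ and $v$ have been explored. If $u$ were still unexplored, some node of $P_u$ would be active and would be preferred to $w$. Hence $u\prec w\preceq v$. ∎

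By induction, the explored set after any number of phases is local, given the last node and the readings of each phase.

**Lemma 7 (Sampling and Boundary Search).** *Let $Y$ be a local subset of a local subtree with at most $m$ nodes.*

1. *With $O^*(\sqrt m)$ queries we can detect that $Y$ is empty, or output each node of $Y$ with probability at least $(1-\eta)/|Y|$.*
2. *Suppose $Y$ is ordered by $\prec$, and a test labels nodes "low" or "high", not necessarily monotonically. With $O^*(1)$ tests and $O^*(\sqrt m)$ further queries we can find $\ell\prec u$ such that $\ell$ is low or $-\infty$, $u$ is high or $+\infty$, and no node of $Y$ lies strictly between them.*

*Proof.* For part 1, order all strings of length at most $d$ uniformly at random. Find the first member of $Y$ by binary search on its position, using $O(d)$ calls to Primitive 1.

For part 2, start from $(\ell,u)=(-\infty,+\infty)$. Sample a node of $Y$ strictly between them, test it, and let it replace $\ell$ if it is low and $u$ if it is high. With probability at least $1/2$, a uniform sample leaves at most $3/4$ of the candidates under either label. So $O(\log(m/\eta))$ rounds suffice. ∎

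Labelling every node high makes part 2 return the first node of $Y$.

**Theorem 8 (Approximate Selection).** *Let $|E|\le m$, and let $0\le t\le m$ and $1\le\Delta\le m$ be integers. With $O^*(m/\sqrt\Delta)$ queries we can find $u$, a node or $+\infty$, such that*

$$
\min\{t,|\mathcal T\setminus E|\}\ \le\ |E[u]\setminus E|\ \le\ t+\Delta .
$$

We call $t$ the *target* and $\Delta$ the *slack*. The proof is in Section 2.6.

### 2.3 Universal Speedup for Phased Tree Search

**Proof of Theorem 1 for tree search.** Assume first that $Q$ is known. Put

$$
R=\frac QW,\qquad \Pi_i=\prod_{j=i}^{k-1}(1+r_j),\qquad B_i=\sqrt Q\,R^{\frac12-\frac1{2\Pi_i}} .
$$

Then $B_1=B$ and $B_k=\sqrt Q$. Since $\Pi_i=(1+r_i)\Pi_{i+1}$, we have

$$
\frac{B_i}{B_{i+1}}=R^{r_i/(2\Pi_i)},\qquad B_i=\frac{Q}{\sqrt{WR^{1/\Pi_i}}}. \tag{1}
$$

An *outcome* of a phase consists of its last node and its readings. A *state* $\sigma$ for phase $i$ lists the outcomes of the earlier phases. It determines the explored set $E$ and the rules of phase $i$. We extend the solver's rules arbitrarily to states that it cannot reach.

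Let $p_i(\sigma)$ be the probability that the run continued from $\sigma$ has, at some moment, at most $Q$ explored nodes with a marked node among them. By hypothesis $p_1\ge1/2$. If $|E|>Q$ then $p_i(\sigma)=0$, so in the analysis we may assume $|E|\le Q$.

Each possible outcome of phase $i$ has probability $W^{-r_i}$. Call it *relevant* if its last node $x$ satisfies $|E[x]|\le Q$. The algorithm uses integers $1\le\Delta_i\le Q$, chosen below.

> **Algorithm 1: $\mathbf{Solve}(i,\sigma)$**
>
> 1. Select $u$ with target and slack $Q$, and put $S=E[u]$. Search $S$ for a marked node and return it if found. Otherwise fail if $i=k$.
> 2. If phase $i$ is an event phase, let $Y$ consist of the first node of $S\setminus E$ that satisfies its predicate, if there is one.
> 3. If phase $i$ is timed, fail if $q_i>Q$. Otherwise select $u^+$ with target $q_i+W-1$ and $u^-$ with target $q_i-1-\Delta_i$, both with slack $\Delta_i$. Take $u^-=-\infty$ if its target is negative. Put $Y=S\cap(E[u^+]\setminus E[u^-])$.
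> 4. Fail if $Y$ is empty. Otherwise continue with *Guess* or *Imitate*, as described below.

Suppose the subroutines answer correctly. Then $S$ has at most $3Q$ nodes, and it contains $E$ and the next $Q$ nodes in the order of $h_i$ (or all remaining nodes). If $S$ has no marked node, a successful run must complete phase $i$ with a relevant outcome. Hence

$$
p_i(\sigma)=W^{-r_i}\sum_{o\ \text{relevant}}p_{i+1}(\sigma,o), \tag{2}
$$

and $p_k(\sigma)=0$ if $i=k$.

The set $Y$ is an interval of $\prec$ that contains the last node of every relevant outcome. It has at most one node in an event phase and at most $W+2\Delta_i$ nodes in a timed phase. Steps 1–3 cost $O^*(Q/\sqrt{\Delta_i})$ queries.

Let $\gamma=10c_0^2k^2$, where $c_0\ge1$ is an absolute constant fixed below. There are two cases.

**Case 1: $R^{1/\Pi}\ge\gamma$ (Guess).** Take $\Delta_i=\lfloor WR^{1/\Pi_i}/\gamma\rfloor$, which is at least $W$. If $r_i=0$ there is only one candidate outcome, and we call $\mathbf{Solve}(i+1,\cdot)$ on it once.

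If $r_i\ge1$, pick any $x_0\in Y$. Use Theorem 5 to estimate each of the $c_i$ counts on $E[x_0]$ to within $\Delta_i$. Replacing $x_0$ by another node of $Y$ changes a count by less than $3\Delta_i$, and $\omega<\Delta_i$. So each reading of a relevant outcome lies in a known interval of $10\Delta_i$ integers.

A *trial* samples $x$ from $Y$, draws each reading uniformly from its interval, and calls $\mathbf{Solve}(i+1,\cdot)$ on the resulting state. It draws each relevant outcome with probability at least $\frac12(10\Delta_i)^{-r_i}$. We apply amplitude amplification to the trial. The set $Y$ and the intervals are computed once, outside the amplification.

Let $\beta_i=(k-i+1)/(2k)$. Set the total error probability of the steps before the trials to $1/(4k)$. We prove by downward induction on $i$ that

$$
p_i(\sigma)\ge\beta_i\quad\Longrightarrow\quad \mathbf{Solve}(i,\sigma)\text{ succeeds with probability at least }1-\beta_i .
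$$

If $S$ contains a marked node, step 1 succeeds. This covers $i=k$. Otherwise (2) holds. If $r_i=0$, then $p_{i+1}=p_i\ge\beta_{i+1}$, and the failure probability is at most $\beta_{i+1}+1/(4k)\le\beta_i$.

Now let $r_i\ge1$. There are at most $W^{r_i}$ outcomes and $\beta_i-\beta_{i+1}=1/(2k)$. So by (2), at least $W^{r_i}/(2k)$ relevant outcomes have $p_{i+1}\ge\beta_{i+1}$. On each of these the recursive call succeeds with probability at least $1/2$. A trial therefore succeeds with probability at least

$$
\frac1{8k}\Big(\frac W{10\Delta_i}\Big)^{r_i}.
$$

For a suitable $c_0$, Primitive 3 reduces the failure probability to $1/(4k)$ with at most

$$
c_0k\Big(\frac{10\Delta_i}{W}\Big)^{r_i/2}\le(c_0k)^{1-r_i}R^{r_i/(2\Pi_i)}\le\frac{B_i}{B_{i+1}}
$$

uses of the trial or its inverse. The total failure probability is at most $1/(2k)\le\beta_i$, which completes the induction. In particular, $\mathbf{Solve}(1,\varnothing)$ succeeds with probability at least $1/2$.

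Let $C_i$ be the query bound of $\mathbf{Solve}(i,\cdot)$. By (1), $Q/\sqrt{\Delta_i}\le\sqrt{2\gamma}\,B_i$. Hence

$$
C_i\le O^*(B_i)+\frac{B_i}{B_{i+1}}\Big(C_{i+1}+O^*(\sqrt Q)\Big).
$$

Since $\sqrt Q\le B_{i+1}$, this gives $C_i/B_i\le C_{i+1}/B_{i+1}+O^*(1)$. The overheads of the phases add, and $C_1=O^*(B)$.

**Case 2: $R^{1/\Pi}<\gamma$ (Imitate).** Now $Q/\sqrt W<\sqrt\gamma\,B$, so it suffices to use $O^*(Q/\sqrt W)$ queries. If $W<8L$, run the classical solver for $Q$ steps.

Otherwise take every $\Delta_i$ equal to $\Delta=\lfloor W/(8L)\rfloor$. In step 4, sample $x$ from $Y$. For each counter, compute an integer $\hat N$ within $\Delta$ of the count on $E[x]$, and draw the reading uniformly from

$$
\{\hat N-\Delta,\dots,\hat N+\Delta+W-1\}.
$$

Then call $\mathbf{Solve}(i+1,\cdot)$ once. The total cost is $O^*(Q/\sqrt W)$.

Set the error probabilities within each phase to sum to $1/(4k)$. Each relevant outcome is then drawn with probability at least

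$$
\Big(1-\frac1{4k}\Big)(W+2\Delta)^{-r_i}\ \ge\ \Big(1-\frac1{4k}\Big)\Big(1+\frac1{4L}\Big)^{-r_i}W^{-r_i}.
$$

Downward induction with (2) bounds the success probability below by

$$
\Big(1-\frac1{4k}\Big)^k\Big(1+\frac1{4L}\Big)^{-L}p_1\ \ge\ \frac34\,e^{-1/4}\cdot\frac12\ >\ \frac14 .
$$

**Unknown $Q$.** Try the guesses $W,2W,4W,\dots$, running the algorithm $O(\log(1/\delta))$ times for each and verifying every output. The first guess that is at least $Q$ succeeds with probability at least $1-\delta$. The values of $B$ grow geometrically, so the total cost is $O^*(B)$. ∎

### 2.4 Universal Speedup for Phased Branch-and-Bound

**Proof of Theorem 1 for Branch-and-Bound.** For each guess of $Q$, apply Theorem 8 with $E=\varnothing$, $h=\mathbf{cost}$, and target and slack $Q+1$. Let $u$ be the result and put $S=E[u]$. Best-bound search explores nodes in nondecreasing order of cost. So if $S$ contains a leaf of $\mathcal T$, its first such leaf is optimal. We find it by Lemma 7 and return it.

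Otherwise $u$ is a node, $|S|\ge Q+1$, and every leaf costs at least $\mathbf{cost}(u)$. Call a leaf *acceptable* if it costs at most $\mathbf{cost}(u)+\epsilon$. Every acceptable leaf is $\epsilon$-optimal, whether or not the guess of $Q$ is right.

Consider a classical run that succeeds within $Q$ steps. Some node of $S$ is still unexplored when it stops, so some active node costs at most $\mathbf{cost}(u)$. The incumbent is therefore acceptable, and the run has explored its parent. Mark the parents of acceptable leaves, which takes $O(1)$ queries per test, and run the algorithm of Section 2.3 for this guess.

The additional work costs $O^*(\sqrt Q)$ queries. Allow it failure probability $\delta/(4j^2)$ at the $j$-th guess, and allow the tree search failure probability $\delta/2$. The total is below $\delta$. ∎

**Proof of Proposition 4.** By the preceding reduction it suffices to treat tree search. Suppose a run explores a node $v$ using a monotone heuristic $h$. Then every node preceding $v$ in the tie-broken order of $h$ is already explored, because otherwise an active ancestor of that node would be preferred to $v$. If this happens within $Q$ steps, $v$ is among the first $Q$ nodes of the plain search with $h$.

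For each of the final heuristics, run step 1 of Algorithm 1 from $E=\varnothing$. This finds a marked node if any possible run finds one within $Q$ steps in a phase after $k'$. If no run does, the solver that never leaves phase $k'$ succeeds within $Q$ steps with probability at least $1/2$. We also run the algorithm of Section 2.3 for that solver. ∎

### 2.5 Lower Bounds

We hide an address in the sizes of subtrees. The classical solver learns it by counting, and then enters the only subtree that contains a marked node. A quantum algorithm must either pay to learn the address or search over the addresses.

**Proof of Theorem 2.** We treat tree search first.

**Parameters.** Let $n=\lfloor Q/(40L)\rfloor$. If $n<W$, then $B\le\sqrt{40LQ}$. Every solver exhausts a balanced tree with $\lceil Q/2\rceil$ leaves within $Q$ steps, and finding one marked leaf takes $\Omega(\sqrt Q)$ queries [17]. So assume $n\ge W$, and put

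$$
\rho=\frac nW,\qquad A_i=\sqrt n\,\rho^{\frac12-\frac1{2\Pi_i}} .
$$

Then $A_k=\sqrt n$ and $A_1\ge B/(80L)$. As in (1),

$$
A_i=\rho^{r_i/(2\Pi_i)}A_{i+1},\qquad \frac{n^2}{A_i^2}=W\rho^{1/\Pi_i}. \tag{3}
$$

**The trees.** We build trees $\mathcal T_k,\dots,\mathcal T_1$ that depend on input bits. The tree $\mathcal T_k$ is balanced and has $n$ leaves. Each leaf has one input bit, which says whether it is marked. The *core* of $\mathcal T_k$ is the whole tree, ordered with parents first.

For $i<k$, write $r=r_i$ and $c=c_i$. Let $b=\lceil\log_2\rho^{1/\Pi_i}\rceil$ if $r\ge1$, let $b=0$ otherwise, and put $M=2^b$. Then $MW\le2n$, and (3) gives $M^{r/2}\ge A_i/A_{i+1}$. For $0\le a<b$ define

$$
s_a=2^aW,\qquad K_a=\Big\lfloor \frac{A_i}{\sqrt{s_a}}\Big\rfloor,\qquad N_a=K_a+\big\lceil A_i\sqrt{s_a}\,\big\rceil .
$$

These numbers satisfy

$$
(N_a-K_a)(K_a+1)\ge A_i^2. \tag{4}
$$

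The tree $\mathcal T_i$ has four parts.

- *Blocks.* For $1\le t\le r$ and $0\le a<b$, block $(t,a)$ has $N_a$ nodes called *slots*, each with one input bit. A slot with bit $0$ is a leaf. A slot with bit $1$ has one child, which is the root of a balanced tree of $s_a$ *hidden* nodes.
- *Ticks.* For a timed phase put $Z=r(M-1)$, and create groups $0,\dots,Z$ of $W$ nodes each, called *ticks*. For an event phase put $Z=0$, and create one group with a single tick. The first tick of group $z$ has one child, called *gate* $z$.
- *Frame.* The top of $\mathcal T_i$ is a balanced binary tree whose leaves are the slots and ticks.
- *Selectors.* Each gate is the root of a complete binary tree of depth $cb$, with leaves indexed by $\{0,\dots,M-1\}^c$.

For an address $y\in\{0,\dots,M-1\}^r$, let $z(y)=y_1+\dots+y_r$ in a timed phase and $z(y)=0$ in an event phase. Root a copy of $\mathcal T_{i+1}$, with its own input bits, at the selector leaf $(y_1,\dots,y_c)$ below gate $z(y)$. We call it *copy $y$*. Distinct addresses receive distinct leaves.

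The core of $\mathcal T_i$ consists of the frame and the hidden nodes. Order it as follows, with parents first: the frame nodes other than ticks, then the hidden nodes, then the ticks in groups $Z,Z-1,\dots,0$. This order is fixed on all possible nodes, independently of the input.

Since $cb\le\log_2\rho+r$, the depth of $\mathcal T_1$ is $O(k\log Q+L)$. The answer to any query depends on at most one input bit.

**The inputs.** Let $\mathcal N_k=\{0^n\}$, and let $\mathcal Y_k$ contain the strings of weight one. For $i<k$, define:

- $\mathcal N_i$: every block $(t,a)$ has weight $K_a$, and every copy has an input from $\mathcal N_{i+1}$.
- $\mathcal Y_i^y$: block $(t,a)$ has weight $K_a+y_{t,a}$, where $y_{t,a}$ is bit $a$ of $y_t$. Copy $y$ has an input from $\mathcal Y_{i+1}$, and all other copies have inputs from $\mathcal N_{i+1}$.

Let $\mathcal Y_i$ be the disjoint union of the sets $\mathcal Y_i^y$. Inputs from $\mathcal N_1$ have no marked node, and inputs from $\mathcal Y_1$ have exactly one. Our family of trees is given by $\mathcal Y_1$.

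**The solver.** The heuristic $h_1$ follows the order of the top core and gives all other nodes priority $+\infty$. Suppose inductively that phase $i$ enters a copy of $\mathcal T_i$ whose input lies in $\mathcal Y_i^y$, and explores its core in order.

The blocks $(t,\cdot)$ contain $\sum_aK_as_a+Wy_t$ hidden nodes. For $t\le c$, counter $t$ counts the explored hidden nodes of blocks $(t,\cdot)$ in copies of $\mathcal T_i$. Since $\omega<W$, its reading determines $y_t$.

An event phase ends at its tick. A timed phase takes $\ell+Wz(y)$ steps before its first tick, where $\ell$ does not depend on the input. Set $q_i=\ell+ZW+1$. The phase then explores

$$
(Z-z(y))W+1+\omega
$$

ticks. So in both cases the active gates at the end of the phase are exactly $z(y),\dots,Z$.

The heuristic $h_{i+1}$ gives finite priority only to the selector paths $(y_1,\dots,y_c)$ in copies of $\mathcal T_i$, and to the cores of copies of $\mathcal T_{i+1}$. It orders these nodes first by the index of their nearest gate, and then by their position along the path and in the core. It therefore enters gate $z(y)$, descends to copy $y$, and explores that core in order. This completes the induction, and phase $k$ finds the marked node.

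To count the steps, note that $s_a\le n\le A_i^2$. Hence $N_a\le3A_i\sqrt{s_a}$ and $(K_a+1)s_a\le2A_i\sqrt{s_a}$. By (3), each $A_i\sqrt{s_a}$ is below $n$. These terms grow by a factor $\sqrt2$, so their sum is below $4n$.

There are thus at most $12rn$ slots, $8rn$ hidden nodes and $(2r+1)n$ ticks. The core and one selector path have at most $(37r+2)n$ nodes together. The whole run takes at most $37Ln\le Q$ steps.

**The adversary.** We construct nonnegative matrices $\Gamma_i$, with rows $\mathcal N_i$ and columns $\mathcal Y_i$, such that

$$
\|\Gamma_i\|=1,\qquad\|\mathbf u\,\Gamma_i\|=1,\qquad\|\Gamma_i^{[j]}\|\le1/A_i\ \text{ for every bit }j. \tag{5}
$$

Here $\mathbf u$ denotes the uniform unit row vector of the appropriate dimension. The matrix $\Gamma_k=n^{-1/2}(1,\dots,1)$ satisfies (5).

For $i<k$, let $G_a$ have rows and columns indexed by the $N_a$-bit strings of weights $K_a$ and $K_a+1$. Its entry is $((N_a-K_a)(K_a+1))^{-1/2}$ when the two strings differ in one bit, and zero otherwise. This is the normalized matrix of a biregular graph, so $\|G_a\|=\|\mathbf uG_a\|=1$. Each $G_a^{[j]}$ is supported on a matching, so (4) gives $\|G_a^{[j]}\|\le1/A_i$.

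Define $\Gamma_i^y$, with columns $\mathcal Y_i^y$, as a tensor product over all blocks and copies. Use $G_a$ on block $(t,a)$ when $y_{t,a}=1$, use $\Gamma_{i+1}$ on copy $y$, and use identity matrices elsewhere. Place these $M^r$ matrices side by side:

$$
\Gamma_i=M^{-r/2}\,\big[\,\Gamma_i^y\,\big]_y .
$$

The squared norm of a side-by-side matrix is at most the sum of the squared norms of its parts. Hence $\|\Gamma_i\|\le1$. Also $\|\mathbf u\Gamma_i\|^2=M^{-r}\sum_y\|\mathbf u\Gamma_i^y\|^2=1$. This proves the first two claims in (5). For the third there are two cases.

- If bit $j$ belongs to a block, each $(\Gamma_i^y)^{[j]}$ is zero or has norm at most $1/A_i$. So $\|\Gamma_i^{[j]}\|\le1/A_i$.
- If bit $j$ belongs to copy $y$, only the part $\Gamma_i^y$ contributes. So $\|\Gamma_i^{[j]}\|\le M^{-r/2}/A_{i+1}\le1/A_i$.

This proves (5). An algorithm that finds the marked node on $\mathcal Y_1$ also distinguishes $\mathcal Y_1$ from $\mathcal N_1$: stop it at its query bound and check its output. By Primitive 4 it makes $\Omega(A_1)=\Omega(B/L)$ queries.

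**Branch-and-Bound.** Give every node cost $0$, and attach one new child, a *solution*, to every leaf. A solution costs $0$ if its parent is marked and $\epsilon+1$ otherwise. Solutions have priority $+\infty$ and are not counted.

The solver closes the gap once it explores the marked node. The only $\epsilon$-optimal leaf is the solution below that node, and each query still depends on at most one input bit. The same lower bound follows. ∎

**Proof of Theorem 3.** Here $\Pi=2^{k-1}$ and $L=2k-1$. Each selector is a single node, so the gates are the roots of the copies. Define the *level* of a node as the number of gates on its path from the root.

For $e\in\{0,1\}$, let the heuristic $g_e$ give priority $+\infty$ to solutions and to nodes whose level is not congruent to $e$ modulo $2$. It orders the other nodes by decreasing level, then by the index of their nearest gate, then by their position in the core. During phase $i$ no active node has level above $i$. Hence $g_{(i-1)\bmod2}$ makes the same choices as $h_i$, which proves the first claim.

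For the second claim take $k=2$. Rebuild the frame so that all gates lie at one depth $D$ and all solutions attached to the top core lie at smaller depths. This takes $O(\log n)$ additional frame nodes. Assign costs as follows:

- the top core has costs in $[0,\epsilon/2)$ that increase along its order;
- all nodes of copy $y$ have a common cost in $[\epsilon/2,\epsilon)$, which increases with $y$;
- the solution below the marked node costs $\epsilon$, and every other solution costs $3\epsilon$.

Best-bound search follows the core order. At the change, the deepest active nodes are the gates $y,\dots,Z$, and gate $y$ is the cheapest. Deepest-first search enters it and explores its subtree, which has at most $3n$ nodes, before anything else. It finds the solution of cost $\epsilon$ and closes the gap within $Q$ steps in total. No other leaf is $\epsilon$-optimal, so the adversary bound applies unchanged. ∎

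### 2.6 Counting and Selection

**Proof of Theorem 5.** If $\Delta<1$, count exactly with $O(m)$ queries. Otherwise round $\Delta$ down to an integer.

*Decomposition.* Starting at the top node of $S$, apply Primitive 2 with parameter $\Delta$ to the part $S_v$ of $S$ at or below the current node $v$. If the answer is "large", put $v$ in the *skeleton* and process its children in $S$. Otherwise declare $S_v$ a *piece*.

Suppose all tests are correct. Every piece then has fewer than $2\Delta$ nodes. Every skeleton node has $|S_v|>\Delta$, so there are at most $m/\Delta$ skeleton nodes at each depth. The number $N$ of pieces is therefore $O((d+1)m/\Delta)$, and the decomposition costs $O^*(m/\sqrt\Delta)$ queries. Count the skeleton nodes in $Y$ directly. It remains to estimate the number $y$ of nodes of $Y$ in the pieces, and we may assume $N\ge1$.

*A nearly unbiased estimator.* Choose a piece uniformly at random, and retain each string independently with probability $1/\Delta$. Let $J$ be the number of retained nodes of $Y$ in that piece. Then

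$$
\mathbb E J=\frac{y}{N\Delta}.
$$

Given the piece, $J$ is binomial with mean less than $2$, so $\Pr[J\ge j]\le2^j/j!$. Hence for some $\lambda=O(1+\log N)$,

$$
0\le\mathbb EJ-\mathbb E\min\{J,\lambda\}\le\frac1{8N}.
$$

Compute $\min\{J,\lambda\}$ with at most $\lambda$ calls to Primitive 1, each excluding the nodes already found. Let the total error probability be $1/(8N\lambda)$. Accept with probability equal to the computed value divided by $\lambda$. This procedure costs $O^*(\sqrt\Delta)$ queries, and its acceptance probability $p$ satisfies $|\lambda p-\mathbb EJ|\le1/(4N)$.

*Estimation.* By Primitive 3, $O^*(N)$ uses of the procedure give an estimate $\hat p$ with $|\hat p-p|\le1/(4N\lambda)$. Then $|N\Delta\lambda\hat p-y|\le\Delta/2$. The cost is $O^*(N\sqrt\Delta)=O^*(m/\sqrt\Delta)$. ∎

**Proof of Theorem 8.** We admit one more layer of the tree at a time, so that all sets being counted stay small. Put

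$$
U_D(u)=\{v\notin E:\ |v|\le D,\ v\preceq u\}.
$$

For $D=-1,0,\dots,d$ we maintain $u$ such that $|U_D(u)|\le t+\Delta$, and $|U_D(u)|\ge t$ unless $u=+\infty$. We start with $u=+\infty$. At $D=d$ the invariant implies the theorem.

To pass from $D-1$ to $D$, let $Y=U_D(u)$. Every node of $Y$ is the root or a child of a node in $E\cup U_{D-1}(u)$. So $E\cup Y$ is a local subtree with at most $8m$ nodes.

Test a node $v\in Y$ by using Theorem 5 to estimate $|U_D(v)|$ to within $\Delta/2$. Label it high if the estimate is at least $t+\Delta/2$, and low otherwise. A high node has $|U_D(v)|\ge t$, and a low node has $|U_D(v)|<t+\Delta$. Lemma 7 returns a pair $\ell\prec u'$ with no node of $Y$ between them.

If $u'$ is a node, then $t\le|U_D(u')|=|U_D(\ell)|+1\le t+\Delta$, and we replace $u$ by $u'$. If $u'=+\infty$, then $|Y|=|U_D(\ell)|<t+\Delta$, and we keep $u$. The lower bound in the invariant persists because $U_D(u)\supseteq U_{D-1}(u)$.

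There are $d+1$ layers, and each uses $O^*(1)$ tests of cost $O^*(m/\sqrt\Delta)$. Dividing the failure probability among all calls completes the proof. ∎

## 3 Projected Performance

The study in [1] fits the node counts of Gurobi to $Q\approx2^{\alpha n}$, where $n$ is the problem size, and projects a quantum cost of about $2^{\alpha n/2}$. The table shows the coefficient of $n$ in the exponent that Theorem 1 guarantees for a deterministic phased solver with the same node counts, no counters, and depth polynomial in $n$. The entries are computed from the fits in [1]. We ran no new experiments.

| Problem | Classical | No timed change | One timed change | Two timed changes |
|---|---|---|---|---|
| Sherrington-Kirkpatrick | 0.494 | 0.247 | 0.371 | 0.432 |
| Maximum Independent Set | 0.0373 | 0.0187 | 0.0280 | 0.0326 |
| Portfolio Optimization | 0.195 | 0.098 | 0.146 | 0.171 |

Theorem 2 shows that no better exponents can be guaranteed from the node count and the shape alone. It is a black-box statement and does not show that these particular problems are hard. To keep the quadratic speedup, a solver can change its heuristic at local events, finish with monotone heuristics, or randomize its counts over a wide window.

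All our bounds count queries, not gates. We have not optimized the polynomial in $d$, and for a single heuristic it is larger than the one stated in [1]. The tree is fixed throughout the run, so global cutting planes and pruning against the incumbent lie outside our model.
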